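# Voronoi Stability Suffices for Agnostic Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation algorithms for $k$-median and $k$-means return centers, and each point joins its nearest center. Balcan, Röglin, and Teng asked whether one can cluster accurately assuming only that the $(1+\alpha)$-approximations of this form are $\epsilon$-close to the target, both with and without outliers. We show that one can, for every constant $\alpha>0$, in every metric space, and for any number and sizes of clusters. Without outliers, we find in polynomial time a clustering of error $O(\epsilon/\alpha^2)$ for $k$-median and $O(\epsilon/\alpha^3)$ for $k$-means. With a $\nu$ fraction of adversarial outliers and a fixed set of admissible centers, we find a polynomial list of clusterings that covers every possible target with additional error $O(\nu)$. Two unconditional lower bounds show that the degree of the polynomial must grow with $1/\alpha$, and that the guarantee fails if the outliers may also change which centers are admissible.

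## 1 Introduction

A clustering objective is often a proxy for agreement with an unknown target clustering. Balcan, Blum, and Gupta [3] studied the assumption that justifies such a proxy: every clustering of cost at most $(1+\alpha)\mathrm{OPT}$ is $\epsilon$-close to the target. Under this $(1+\alpha,\epsilon)$-property they obtain error $O(\epsilon/\alpha)$ in polynomial time, even when a $(1+\alpha)$-approximation is NP-hard to find. Balcan, Röglin, and Teng [4] introduced the agnostic version, in which the property holds after an unknown $\nu$ fraction of the points is deleted.

This property demands more than the use of an approximation algorithm requires. It constrains all partitions of low cost, whereas the algorithm returns a Voronoi partition. The difference is essential to the analyses in [3, 4]. They move individual points to their second-closest centers, argue that this must be expensive, and conclude that most points lie in tight, well-separated groups. The partitions used in that argument need not be induced by any set of centers.

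For this reason, [4, Section 5] asks whether it is enough to assume that the *Voronoi-based* approximations are close to the target, in the realizable and in the agnostic setting. This is exactly the assumption under which every $(1+\alpha)$-approximate set of centers would solve the user's problem.

**Perspective:** Two special cases of the realizable question follow from known results. The first is when a $(1+\alpha)$-approximation can be computed. For $k$-median this is hard for $\alpha<2/e$ [13], and a recent preprint gives an algorithm for every $\alpha>2/e$ [16]. Approximating the cost remains hard on stable instances [3, 5].

The second case is when all $k$ target clusters have more than $\epsilon n$ points. Then no solution with $k-1$ centers is near-optimal, so the approximation scheme of Awasthi, Blum, and Sheffet [2] applies (see also [8]).

One might hope to treat large clusters by this scheme and to show that small clusters are well separated. Proposition 14 rules this out. In its instances, $\epsilon$ is exponentially small in $1/\alpha$, every cluster has size $o(n)$, and half of the points are pairwise equidistant.

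**Our results:** We answer the question affirmatively (Theorem 7). Let $N$ be the number of data points plus the number of admissible centers.

| Objective | Error | Time and list length |
|---|---|---|
| $k$-median | $O(\nu+\epsilon/\alpha^2)$ | $N^{O(1/\alpha^2)}$ |
| $k$-means | $O(\nu+\epsilon/\alpha^3)$ | $N^{O(1/\alpha^3)}$ |

For $\nu=0$ the list consists of a single clustering. The algorithm is deterministic and need not know $\epsilon$. It extends to Euclidean $k$-means with arbitrary centers (Corollary 12).

We also show that lists of length $n^{\Omega(\nu/\alpha)}$ are necessary, even for $\epsilon=0$ (Theorem 13). Under the original property, at most $k$ clusterings are used in [4].

As is usual for clustering with outliers, we keep the set of admissible centers fixed when outliers are deleted. This agrees with the definition of $k$-means in [4]. For $k$-median, [4] takes the medians from the clusters, so deleting a point also forbids it as a center. We prove that under the Voronoi property this distinction matters: with the latter convention, no polynomial list achieves error $(\nu+\epsilon)\cdot\mathrm{poly}(1/\alpha)$ (Theorem 15).

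**Techniques:** The first part of the proof applies to every instance. We compute a set of *leaders* that agrees with some near-optimal solution up to $K$ centers. The number $K$ may be large, but then this solution uses $K\cdot\mathrm{poly}(\alpha)$ fewer centers than allowed. We use the radii of Mettu and Plaxton [15] here. Related trade-offs between matched and removable centers appear in [7, 10].

If $K$ is small, we enumerate. If $K$ is large, the spare centers can be placed anywhere without raising the cost, so by stability no placement changes the partition much. We view this as a statement about an election in which the points rank the centers. The existence of constant-size Condorcet winning sets [6, 14] yields an accurate assignment from which few points would defect to any new center. A linear program that uses only the rankings then recovers this assignment.

## 2 The Model

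We are given a metric space $(X,d)$, a set $S\subseteq X$ of $n$ points, a finite set $F\subseteq X$ of *candidates* (for instance $F=S$), and an integer $k\le n$. Let $N=n+|F|$. We put $z=1$ for $k$-median and $z=2$ for $k$-means. For $S'\subseteq S$ and nonempty $Z\subseteq F$, let
$$\Phi_{S'}(Z)=\sum_{x\in S'}d(x,Z)^z .$$
Let $\mathrm{OPT}_j(S')$ be the minimum of $\Phi_{S'}(Z)$ over $|Z|\le j$, with $\mathrm{OPT}_0(S')=\infty$. As in [4], a $k$-clustering may have empty clusters.

Ties are broken by a fixed order on $F$. A point $x$ *prefers* $f$ to $g$, written $f\succ_x g$, if $f$ is closer to $x$, or is equally close and earlier in the order. The partition $\mathrm{Vor}(Z)$ groups the points by their favorite member of $Z$.

Two partitions *agree* on a set if they induce the same partition of it. Two partitions of $S$ are *$\delta$-close* if they agree outside a set of at most $\delta n$ points. This is the usual misclassification distance under the best matching of clusters.

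**Definition 1.** *The instance satisfies the* Voronoi $(\nu,1+\alpha,\epsilon)$-property *with respect to a $k$-clustering $\mathcal C_T$ if there is a set $S'\subseteq S$ with $|S'|\ge(1-\nu)n$ such that the following holds. For every $Z\subseteq F$ with $|Z|\le k$ and $\Phi_{S'}(Z)\le(1+\alpha)\mathrm{OPT}_k(S')$, the partitions of $S'$ induced by $\mathrm{Vor}(Z)$ and by $\mathcal C_T$ are $\epsilon$-close. In this case we call $\mathcal C_T$* consistent *with the property.*

The points of $S'$ are *inliers* and the others are *outliers*. The case $\nu=0$ is the *realizable* case. For $\nu>0$, very different clusterings can be consistent, so we measure the length of a list, as in [4].

**Definition 2.** *The* $(\gamma,k)$-clustering complexity *of an instance is the least length of a list of clusterings such that every consistent $k$-clustering is $\gamma$-close to a member of the list.*

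We may output partitions with more than $k$ parts. Indeed, if a partition is $\delta$-close to a $k$-clustering, then its $k$ largest parts miss at most $\delta n$ points. Merging the other parts into these at most doubles the error.

Throughout, $0<\alpha\le1$ and $B(f,r)=\{x\in S: d(x,f)\le r\}$. In Sections 3 and 4, the constants in $O(\cdot)$ are absolute. Running times omit a factor polynomial in the bit length of the input.

## 3 Center based Clustering: Key Properties of Near-Optimal Solutions

This section makes no stability assumption. Fix a set $S'$ of at least $(1-\nu)n$ inliers, unknown to the algorithm. Write $\Phi=\Phi_{S'}$, $\mathrm{OPT}_j=\mathrm{OPT}_j(S')$ and $\mathrm{OPT}=\mathrm{OPT}_k$, and assume $\mathrm{OPT}>0$. The *cell* of a center $c\in Z$ is the set of inliers whose favorite member of $Z$ is $c$.

### 3.1 Choosing the Scale

Let $\rho\ge2$ be an absolute constant such that both objectives have deterministic polynomial-time $\rho$-approximations [1, 11]. Call a pair $(U,m)$ with $m\in\{1,\dots,k\}$ *valid* if
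$$\mathrm{OPT}\le U\le\rho\,\mathrm{OPT},\qquad \mathrm{OPT}_{k-m}>2000\,U,\qquad \mathrm{OPT}_{k-m+1}\le2000\rho\, U. \tag{1}$$

**Lemma 3.** *In polynomial time we can list pairs $(U,m)$ such that, for every $S'$ with $\mathrm{OPT}>0$, one of them is valid. If $\nu=0$, we can compute a single valid pair.*

*Proof.* If $\Delta$ is the largest distance of an inlier from an optimal solution, then $\Delta^z\le\mathrm{OPT}\le n\Delta^z$. So one of the positive numbers $U=2^id(x,f)^z$, with $x\in S$, $f\in F$ and $0\le i\le\lceil\log_2n\rceil$, lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$. The least $m$ with $\mathrm{OPT}_{k-m}>2000U$ completes a valid pair. We list all these $U$ with all $m$.

If $\nu=0$, let $a_j$ be the cost of the approximate solution with $j$ centers, and let $a_0=\infty$. Take $U=a_k$ and the least $m$ with $a_{k-m}>2000\rho U$. □

Fix a valid pair and a sufficiently large absolute constant $C_0\ge100$. Put
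$$\theta=\frac{\alpha}{C_0},\qquad \pi=\frac Um,\qquad \tau=\Big(\frac{U}{\nu n}\Big)^{1/z},\qquad K=\Big\lceil\frac{400\,m}{\theta^z}\Big\rceil ,$$
where $\tau=\infty$ if $\nu=0$. We often charge $\tau^z$ to each outlier. These charges total at most $U$.

Call $c\in Z$ *crowded in $Z$* if there is an $r>0$ such that another center of $Z$ is within distance $20r$ of $c$, and at most $2\pi/r^z$ points of the cell of $c$ are at distance less than $r$ from $c$.

**Lemma 4.** *If $|Z|\le k$ and $\Phi(Z)\le2U$, then fewer than $3m$ centers are crowded in $Z$.*

*Proof.* Suppose otherwise, and let each crowded center point to the other center in its definition. A graph with out-degrees at most one is 3-colorable. Hence there are $m$ crowded centers none of which points to another of them. Delete these, and send their cells along the pointers.

In a deleted cell, the points at distance less than $r$ now pay at most $(21r)^z\cdot2\pi/r^z$ in total. The cost of any other point grows by a factor of at most $21^z$. Thus $\mathrm{OPT}_{k-m}\le441(2m\pi+2U)=1764U$, contradicting (1). □

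### 3.2 Leaders

For $f\in F$ define
$$R_f=\min\{r>0: |B(f,r)|\,r^z\ge\pi\},\qquad A_f=B(f,R_f),\qquad s_f=\pi/R_f^z .$$
Then $|A_f|\ge s_f$, and at most $s_f$ points are at distance less than $R_f$ from $f$. Call $f$ a *seed* if
$$R_f\le\tau\qquad\text{and}\qquad\sum_{x\in B(f,5R_f)}d(x,f)^z\le\theta^z\pi .$$
The *core* of a seed $f$ is $B(f,4\theta R_f)$. Its *zone* is the set of candidates within distance $10\theta R_f$ of $f$.

---
**Algorithm 1** Leaders

**Input:** $U$, $m$, $\alpha$, $\nu$.

**Step 1** Scan the seeds in order of non-increasing $R_f$. Keep a seed if its core is disjoint from the cores of the seeds kept so far.

**Step 2** For each kept seed $f$, choose a candidate $\ell_f$ minimizing $\sum_{x\in A_f}d(x,\ell_f)^z$. Call it the *leader* of $f$.

**Output:** The set $L$ of leaders, and the set $F'$ consisting of $L$ and all candidates outside the zones of the kept seeds.

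---

From now on, "zone" means the zone of a kept seed. We record three facts.

**(L1)** *For a seed $f$, at most $s_f/4$ points of $B(f,5R_f)$ lie outside the core.* This is Markov's inequality. It follows that the core has at least $3s_f/4$ points and that $|B(f,5R_f)|\le2s_f$.

**(L2)** *The zones are pairwise disjoint, as are the sets $A_f$ of the kept seeds, and every seed lies in a zone.* Let $f,g$ be distinct kept seeds with $R_g\le R_f$. If $d(f,g)\le4R_f$, then the core of $g$ gives at least $3s_g/4\ge 3s_f/4$ points of $B(f,5R_f)$ outside the core of $f$, contradicting (L1). So $d(f,g)>4R_f$. A discarded seed is within $8\theta R_f$ of the kept seed $f$ that blocked it.

**(L3)** *For a kept seed $f$ we have $d(f,\ell_f)\le2\theta R_f$, and every point of the core ranks $\ell_f$ first in $F'$.* Both $f$ and $\ell_f$ have cost at most $\theta^z\pi$ on $A_f$. Minkowski's inequality gives $|A_f|^{1/z}d(f,\ell_f)\le2\theta\pi^{1/z}$, which implies the first claim. A core point is therefore within $6\theta R_f$ of $\ell_f$. It is farther than that from all candidates outside the zone of $f$.

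Given a solution, call one of its centers *settled* if more than half of its cell ranks it first in $F'$.

**Proposition 5.** *There are sets $I\subseteq Z^*\subseteq F'$ with the following properties.*

*(a) $\Phi(Z^*)\le(1+\alpha)\mathrm{OPT}$ and $|Z^*|\le k-\lfloor\theta m\rfloor$.*

*(b) $|(Z^*\setminus I)\,\triangle\,L|\le K/7$.*

*(c) At most $K/7$ centers of $Z^*\setminus I$ are not settled in $Z^*$.*

*(d) Every $c\in I$ has $|B(c,\tau)|\le\nu n/m$ and is at distance more than $19\tau$ from the rest of $Z^*$. If $\nu=0$, then $I=\emptyset$.*

*Proof.* Let $O$ be an optimal solution and let $w(x)=d(x,O)$. Obtain $O'\subseteq F'$ by replacing each center of $O$ that lies in a zone by the leader of that zone.

*The cost of $O'$.* Consider a kept seed $f$ and a center $c\in O$ in its zone. Write $R=R_f$ and $\ell=\ell_f$. Since $d(c,\ell)\le12\theta R$, every point $x$ satisfies
$$|d(x,\ell)^z-d(x,c)^z|\le24\theta\,\big(d(x,c)^z+R^z\big). \tag{2}$$
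A point of the cell of $c$ outside $A_f$ has $w(x)\ge R/2$. By (2), its cost grows by at most $120\theta\, w(x)^z$. For the points inside $A_f$ there are two cases.

- The zone contains a center that is crowded in $O$. By Lemma 4 there are fewer than $3m$ such zones. For each of them, serving all of $A_f$ from $\ell$ costs at most $\theta\pi$.
- The center $c$ is not crowded in $O$. By (L1), the counting condition in the definition of crowded holds for $r=R$. So no other center of $O$ is within $20R$ of $c$, and all inliers of $A_f$ are in the cell of $c$. The choice of $\ell$ gives $\sum_{x\in A_f}(d(x,\ell)^z-d(x,c)^z)\le0$. Hence the net increase on the inliers of $A_f$ is at most the net decrease on its outliers. By (2), this is at most $120\theta\tau^z$ per outlier.

Summing and using (L2), we get $\Phi(O')\le\mathrm{OPT}+243\,\theta U$.

*Centers that are not leaders.* Consider the centers $c\in O$ that are not crowded and have $R_c\le\tau$. Taking $r=R_c$ shows that no other center of $O$ is within $20R_c$ of such a $c$. So the balls $B(c,5R_c)$ are disjoint, and their inliers belong to the corresponding cells. Summing over these centers,
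$$\sum_c\ \sum_{x\in B(c,5R_c)}d(x,c)^z\le\mathrm{OPT}+25U\le26m\pi .$$
Thus all but $26m/\theta^z$ of them are seeds, and seeds lie in zones.

Let $I_0$ be the set of centers $c\in O$ that are not crowded, have $R_c>\tau$, and lie in no zone. Each has $|B(c,\tau)|<\pi/\tau^z=\nu n/m$. Taking $r=\tau$ shows that it is more than $20\tau$ from the rest of $O$. Centers move by at most $12\theta\tau$, so it is more than $19\tau$ from the rest of $O'$. Counting the crowded centers as well, we have
$$|O'\setminus(L\cup I_0)|\le29m/\theta^z. \tag{3}$$

*Leaders that are not centers.* Suppose that the zone of $f$ contains no center of $O$. Every inlier in the core of $f$ has $w(x)\ge6\theta R_f$, and also $\tau\ge6\theta R_f$. So the costs and charges in this core total at least $\frac34s_f(6\theta R_f)^z\ge4\theta^z\pi$. All costs and charges together total at most $2m\pi$. Hence
$$|L\setminus O'|\le m/\theta^z. \tag{4}$$

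*Spare centers.* Let $t=\lfloor\theta m\rfloor$. If $|O'|\le k-t$, put $Z^*=O'$. Otherwise, by (1), take a solution $Y$ with at most $k-m+1$ centers and cost $O(U)$. Move each of its centers to a nearest center of $O'$, obtaining $Y'\subseteq O'$. Since $d(x,Y')\le2d(x,Y)+d(x,O')$, we have $\Phi(Y')=O(U)$. Moreover, $|O'\setminus Y'|\ge m-t\ge m/2$.

Obtain $Z^*$ from $O'$ by deleting the $t$ centers of $O'\setminus Y'$ whose cells contribute least to $\Phi(Y')$. This adds at most $(2t/m)\Phi(Y')=O(\theta U)$ to the cost.

In both cases $\Phi(Z^*)\le\mathrm{OPT}+O(\theta U)$, which gives (a) when $C_0$ is large enough. Put $I=I_0\cap Z^*$. Then (d) holds. By (3) and (4), the symmetric difference in (b) has size at most $30m/\theta^z+t\le K/7$.

*Settled centers.* Suppose that $\ell_f\in Z^*$ is not settled. Let $a$ be the number of outliers in the core of $f$, and let $b$ be the number of points of the cell of $\ell_f$ outside $A_f$. By (L1) and (L3), at least $3s_f/4-a$ points of the cell rank $\ell_f$ first, and at most $s_f/4+b$ do not. So $a+b\ge s_f/2$.

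Each of these $a+b$ points has charge, or cost under $Z^*$, at least $(R_f/2)^z$. Together they account for at least $\pi/8$. Different leaders use disjoint sets of points, and the total available is $\Phi(Z^*)+U\le3m\pi$. So at most $24m$ leaders in $Z^*$ are not settled. Together with (3), this proves (c). □

Fix such sets $Z^*$ and $I$, and let $C_c$ denote the cell of $c\in Z^*$.

### 3.3 Small Isolated Clusters

The set $I$ may be large, so we remove its cells directly. Call $f\in F$ an *island* if
$$|B(f,\tau)|\le\nu n/m\qquad\text{and}\qquad|B(f,9\tau)|<2|B(f,\tau)| .$$
Two islands within distance $8\tau$ have intersecting $\tau$-balls, since otherwise the one with the smaller ball violates the second condition. They are therefore within distance $2\tau$.

Choose a maximal set of islands at pairwise distances greater than $2\tau$. Their balls $B(f,3\tau)$ are disjoint, and we call these balls *groups*. Let $S_0$ be the set of points in no group. If $\nu=0$, there are no groups and $S_0=S$.

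**Lemma 6.** *There is a set $E$ of at most $15\nu n$ points, containing all outliers, such that after deleting $E$, every nonempty group equals a cell $C_c$, and no cell $C_c$ with $c\in I$ meets $S_0$.*

*Proof.* We may assume $\nu>0$. Call a point *bad* if it is an outlier or is farther than $\tau$ from $Z^*$. There are at most $\nu n+2U/\tau^z=3\nu n$ bad points. Let $G_c\subseteq B(c,\tau)$ be the set of points of $C_c$ that are not bad. Put into $E$ the bad points and all sets $G_c$ of the following three kinds.

1. *$G_c$ meets a group $B(f,3\tau)$ that also meets another set $G_{c'}$.* Then $d(c,c')\le8\tau$. Also $G_c\subseteq B(f,5\tau)$, so $|G_c|\le2\nu n/m=2\pi/\tau^z$. Thus $c$ is crowded in $Z^*$. By Lemma 4, these sets contain at most $6\nu n$ points.

2. *$G_c$ is the only such set that meets a group $B(f,3\tau)$, but it is not contained in the group.* As $G_c$ has diameter at most $2\tau$, it misses $B(f,\tau)$. So all points of $B(f,\tau)$ are bad. Since $G_c\subseteq B(f,9\tau)\setminus B(f,\tau)$, we have $|G_c|<|B(f,\tau)|$. These sets contain at most $3\nu n$ points.

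3. *The center $c$ belongs to $I$ and is not an island.* By Proposition 5(d), the set $B(c,9\tau)\setminus B(c,\tau)$ has at least $|G_c|$ points, all of them bad, and these sets are disjoint for different $c\in I$. This accounts for at most $3\nu n$ points.

The first two rules give the claim about groups. If $c\in I$ is an island, then it is within $2\tau$ of a chosen island, so $G_c$ lies in a group. With the third rule, this gives the claim about $I$. □

## 4 Center based Clustering: the Voronoi $(\nu,1+\alpha,\epsilon)$-property

We can now state our main result.

**Theorem 7.** *There is a deterministic algorithm that, given an instance, $\alpha$ and $\nu$, runs in time $N^{O(1/\alpha^{z+1})}$ and outputs a list of $k$-clusterings with the following guarantee. For every $\epsilon\ge0$, every clustering consistent with the Voronoi $(\nu,1+\alpha,\epsilon)$-property is $O(\nu+\epsilon/\alpha^{z+1})$-close to a member of the list. If $\nu=0$, the list has one member.*

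The algorithm uses the following linear program. All variables are nonnegative, $x$ ranges over $S_0$, and $f,g$ range over $F'$.
$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_xu_x+K\lambda\\
\text{subject to}\quad&\textstyle u_x+\sum_fp_{xf}=1&&\text{for all }x,\\
&p_{xf}=0&&\text{if $x$ prefers some leader to $f$},\\
&p_{xf}\le y_f&&\text{for all $x$ and all $f\notin L$},\\
&\textstyle\sum_{f\notin L}y_f\le K,\\
&\textstyle\sum_x\sum_{f:\,g\succ_xf}p_{xf}\le\lambda&&\text{for all }g .
\end{aligned}\tag{LP}
$$
Here $p_{xf}$ assigns $x$ to $f$, and $u_x$ leaves $x$ unassigned. The leaders are available for free, and $K$ further centers may be opened. The last constraint says that no candidate can attract more than $\lambda$ of the assigned mass.

---
**Algorithm 2** Clustering under the Voronoi property

**Input:** $U$, $m$, $\alpha$, $\nu$.

**Step 1** Compute $L$ and $F'$ by Algorithm 1. Compute the groups and $S_0$ as in Section 3.3.

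**Step 2** If $\theta m<7$, enumerate all nonempty $Z\subseteq F$ with $|Z\triangle L|\le K$, and partition $S_0$ by each $\mathrm{Vor}(Z)$. If $\nu=0$, retain only the cheapest such $Z$ with $|Z|\le k$.

**Step 3** If $\theta m\ge7$, solve (LP). Partition $S_0$ by assigning each $x$ to a candidate $f$ that maximizes $p_{xf}$.

**Output:** Each partition of $S_0$ obtained, with the groups added as further clusters.

---

For the analysis, fix a consistent clustering $\mathcal C_T$, its inlier set $S'$, and a valid pair $(U,m)$. By Proposition 5(a), $\mathrm{Vor}(Z^*)$ is $(\nu+\epsilon)$-close to $\mathcal C_T$. By Lemma 6, it suffices to approximate $\mathrm{Vor}(Z^*)$ on $S_0\setminus E$.

### 4.1 Few Spare Centers

**Lemma 8.** *If $\theta m<7$, then Algorithm 2 runs in time $N^{O(1/\alpha^{z+1})}$, and one of its outputs is $O(\nu+\epsilon)$-close to $\mathcal C_T$.*

*Proof.* Here $K=O(1/\alpha^{z+1})$, which gives the running time. If $Z^*=I$, then $S_0\subseteq E$ and every output is accurate. Otherwise, Step 2 enumerates $Z^*\setminus I$ by Proposition 5(b). Its Voronoi partition agrees with $\mathrm{Vor}(Z^*)$ on $S_0\setminus E$ by Lemma 6.

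If $\nu=0$, then $I=\emptyset$. The retained solution costs at most $\Phi(Z^*)$, so it has error at most $\epsilon$. □

### 4.2 Many Spare Centers

Assume $\theta m\ge7$, and let $h=\lfloor\theta m/7\rfloor\ge1$. Then $K/h=O(1/\alpha^{z+1})$. Adding centers never raises the cost, so Proposition 5(a) and Definition 1 give the following.

$(\ast)$ *If $Z$ arises from $Z^*$ by adding at most $7h$ candidates, then $\mathrm{Vor}(Z)$ and $\mathrm{Vor}(Z^*)$ agree on $S'$ outside a set of at most $2\epsilon n$ points.*

It does not follow that the added candidates attract few points. A candidate can take over an entire cell and leave the partition unchanged. We prevent such takeovers with Condorcet winning sets, introduced by Elkind, Lang, and Saffidine [9]. A constant bound on their size follows from [14], and we use the following form.

**Theorem 9 ([6]).** *Let each member of a nonempty finite set of voters have a strict ranking of a finite set of candidates. Then there is a set $W$ of at most six candidates such that, for every candidate $f$, fewer than half of the voters prefer $f$ to all members of $W$.*

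For each $c\in Z^*$, let $W_c\subseteq F'$ be such a set for the voters $C_c$ and the candidates $F'$. If $c$ is settled or $C_c$ is empty, take $W_c=\{c\}$. For $x\in C_c$, let $\sigma(x)$ be the favorite of $x$ in $W_c\cup\{c\}$. For $H\subseteq F'$, define its set of *defectors*
$$D(H)=\{x\in S': g\succ_x\sigma(x)\text{ for some }g\in H\}.$$
Note that $D(Z^*)=\emptyset$ and $D(H\cup H')=D(H)\cup D(H')$. These objects appear only in the analysis.

**Lemma 10.** *If $H\subseteq F'$ and $|H|\le h$, then $|D(H)|\le6\epsilon n$.*

*Proof.* Apply $(\ast)$ to $Z_1=Z^*\cup H$, and let $E_1$ be the exceptional set. The points of each nonempty set $C_c\setminus E_1$ have a common favorite in $Z_1$, and these favorites are distinct for different $c$. Let $J$ be the set of $c$ for which this favorite lies in $H$. Then $|J|\le h$. So $(\ast)$ also applies to
$$Z_2=Z^*\cup H\cup\bigcup_{c\in J}W_c .$$
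Let $E_2$ be its exceptional set.

Take $x\in D(H)\setminus(E_1\cup E_2)$, say $x\in C_c$. The favorite of $x$ in $Z_1$ lies in $H$, so $c\in J$ and $W_c\subseteq Z_2$. The favorite $f$ of $x$ in $Z_2$ satisfies $f\succ_x\sigma(x)$, so $f\notin W_c$. Every point of $C_c\setminus E_2$ has the same favorite $f$ in $Z_2$, and hence prefers $f$ to all of $W_c$. By the choice of $W_c$,
$$|C_c\setminus E_2|<|C_c\cap E_2| .$$
Summing over the cells that contain such a point $x$ gives $|D(H)\setminus(E_1\cup E_2)|\le|E_2|$. Thus $|D(H)|\le|E_1|+2|E_2|\le6\epsilon n$. □

**Lemma 11.** *Let $\lambda_0=6\epsilon n/h$. There is a set $\Gamma\subseteq S_0\setminus E$ with $|S_0\setminus\Gamma|=O(\nu n+K\lambda_0)$ such that*

*(a) $\sigma$ takes at most $K$ values outside $L$ on $\Gamma$;*

*(b) no $x\in\Gamma$ prefers a leader to $\sigma(x)$;*

*(c) for each $g\in F'$, at most $\lambda_0$ points $x\in\Gamma$ prefer $g$ to $\sigma(x)$;*

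*(d) the partition of $\Gamma$ by the value of $\sigma$ agrees with $\mathrm{Vor}(Z^*)$.*

*Proof.* Let $W=\bigcup_{c\in Z^*\setminus I}W_c$. By Proposition 5(c), $|W\setminus Z^*|\le6K/7$. On $S_0\setminus E$, the values of $\sigma$ lie in $(Z^*\setminus I)\cup W$. So (a) follows from Proposition 5(b). We obtain $\Gamma$ from $S_0\setminus E$ by three deletions.

First, delete $D(W\cup L)$. This gives (b). Since $|(W\cup L)\setminus Z^*|\le K$, Lemma 10 shows that we delete at most $6\epsilon n\lceil K/h\rceil$ points.

Second, while some set $D(\{g\})$ contains more than $\lambda_0$ remaining points, delete it. This gives (c). The process stops after fewer than $h$ rounds, since otherwise $h$ candidates would have more than $6\epsilon n$ defectors. By Lemma 10, it deletes at most $6\epsilon n$ points.

Third, split the unsettled centers of $Z^*\setminus I$ into at most $\lceil K/h\rceil$ batches of size at most $h$. For each batch $J$, apply $(\ast)$ to $Z_J=Z^*\cup\bigcup_{c\in J}W_c$ and delete the exceptional set. This removes at most $2\epsilon n\lceil K/h\rceil$ points. As $K\ge h$, the size bound follows.

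To prove (d), let $x\in\Gamma\cap C_c$. Let $Z=Z_J$ for the batch $J$ containing $c$, or $Z=Z^*$ if $c$ is settled. Then
$$W_c\cup\{c\}\subseteq Z\subseteq Z^*\cup W,$$
and $\mathrm{Vor}(Z)$ agrees with $\mathrm{Vor}(Z^*)$ on $\Gamma$. By the first deletion, every $x'\in\Gamma$ has favorite $\sigma(x')$ in $Z^*\cup W$.

Suppose that $x'\in\Gamma$ satisfies $x'\in C_c$ or $\sigma(x')=\sigma(x)$. In either case both $\sigma(x)$ and $\sigma(x')$ belong to $Z$, so they are the favorites of $x$ and $x'$ in $Z$. Since $\mathrm{Vor}(Z)$ and $\mathrm{Vor}(Z^*)$ agree on $\Gamma$, each of the two conditions implies the other. □

It remains to show that an optimal solution of (LP) nearly coincides with $\sigma$.

*Proof of Theorem 7.* We run Algorithm 2 on all pairs from Lemma 3. If $\mathrm{OPT}=0$, then every inlier is a center of an optimal solution, and the partition into singletons is $(\nu+\epsilon)$-close to $\mathcal C_T$. For $\nu>0$ we add this partition to the list. For $\nu=0$ the approximation algorithm detects this case, and we output only this partition. The claims about time and list length follow. By Lemma 8, it remains to analyze Step 3 for a valid pair.

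Let $b=|S_0\setminus\Gamma|$. Assign each $x\in\Gamma$ to $\sigma(x)$, leave the other points unassigned, and set $\lambda=\lambda_0$. By Lemma 11(a)–(c), this gives a feasible solution of (LP). Hence an optimal solution $(p,u,y,\lambda)$ satisfies
$$\sum_xu_x+K\lambda\le b+K\lambda_0 .$$
For $x\in\Gamma$, write
$$1-p_{x\sigma(x)}=u_x+\sum_{f:\,\sigma(x)\succ_xf}p_{xf}+\sum_{f:\,f\succ_x\sigma(x)}p_{xf}.$$

The first sum vanishes if $\sigma(x)$ is a leader. There are at most $K$ other values $g$ of $\sigma$. For each of them, the last constraint of (LP) bounds the total over the points with $\sigma(x)=g$ by $\lambda$. So the first sums total at most $K\lambda$.

The second sum involves no leaders, by Lemma 11(b). Each $f\notin L$ occurs in it for at most $\lambda_0$ points, by Lemma 11(c), and contributes at most $y_f$ each time. So the second sums total at most $K\lambda_0$. Therefore
$$\sum_{x\in\Gamma}\big(1-p_{x\sigma(x)}\big)\le b+2K\lambda_0 .$$

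Step 3 assigns $x$ to $\sigma(x)$ whenever $p_{x\sigma(x)}>1/2$. This holds for all but $2b+4K\lambda_0$ points of $\Gamma$. By Lemmas 6 and 11(d), the output agrees with $\mathrm{Vor}(Z^*)$ outside a set of size
$$O(\nu n+K\lambda_0)=O\big((\nu+\epsilon/\alpha^{z+1})\,n\big).$$
Finally, we reduce each output to $k$ clusters as in Section 2. □

### 4.3 Euclidean $k$-Means

**Corollary 12.** *For $k$-means in $\mathbb R^D$ with arbitrary centers and lexicographic tie-breaking, Theorem 7 holds with error $O(\nu+\epsilon/\alpha^3)$ and time $n^{O(1/\alpha^4)}\mathrm{poly}(D)$.*

*Proof.* The mean of $r$ independent uniform samples from a cluster has expected cost $1+1/r$ times the cost of its centroid [12]. Let $F$ consist of the means of all multisets of $\lceil3/\alpha\rceil$ points of $S$. For every $S'$, restricting the centers to $F$ raises the optimum by a factor of at most $1+\alpha/3$. Since $(1+\alpha/3)^2\le1+\alpha$, the restricted instance has the Voronoi $(\nu,1+\alpha/3,\epsilon)$-property. Apply Theorem 7. □

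## 5 Lower Bounds on the Clustering Complexity

In this section $\alpha$ and $\nu$ are fixed, $n$ tends to infinity, and hidden constants may depend on $\alpha$ and $\nu$.

### 5.1 The Length of the List

The exponent in Theorem 7 must grow at least linearly in $1/\alpha$.

**Theorem 13.** *Let $0<\nu<1$, $\alpha\le\nu/36$ and $k=\lfloor\nu/(9\alpha)\rfloor$. For both objectives there are instances with $|F|=n$ whose $(1/300,k)$-clustering complexity under the Voronoi $(\nu,1+\alpha,0)$-property is $\Omega(n^{k/2})$.*

*Proof.* Take disjoint sets $S$ and $F$ of size $n$. Each candidate *covers* each point independently with probability $1/k$. Covering pairs are at distance $1$, and all other pairs are at distance $2$. Put $\beta=1-1/k$. Since $k\ge4$, we have $\beta^k\ge1/4$. We consider $n^{O(k)}$ counts below. By Hoeffding's inequality, we may fix an outcome in which all of them are within $o(n)$ of their expectations.

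Fix $S_1\subseteq S$ of size $\lfloor\nu n\rfloor$. For a $k$-set $Z\subseteq F$, let the outliers be the points of $S_1$ not covered by $Z$. A $k$-set $Y$ then leaves
$$n\beta^k-\nu n\beta^{|Y\cup Z|}\pm o(n)$$
inliers uncovered. For $Y\ne Z$, this exceeds the count for $Z$ by at least $\nu n/(4k)-o(n)$. So the cost of $Y$ exceeds that of $Z$ by a factor of at least $1+\nu/(8k)-o(1)>1+\alpha$. The same holds for smaller sets, since each is contained in a $k$-set other than $Z$. Thus $\mathrm{Vor}(Z)$ is consistent for every $k$-set $Z$.

Now let $Z,Z'$ be $k$-sets with $j=|Z\setminus Z'|\ge k/2$. For each $f\in Z\setminus Z'$ and $f'\in Z'\setminus Z$, at least $n/(16k^2)-o(n)$ points are covered by $f$ and $f'$ and by no other member of $Z\cup Z'$. A matching of clusters preserves at most $j$ of these $j^2$ sets. So the distance between $\mathrm{Vor}(Z)$ and $\mathrm{Vor}(Z')$ is at least
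$$\frac{j^2-j}{16k^2}-o(1)\ge\frac1{128}-o(1)>\frac2{300}.$$
One clustering can therefore be $1/300$-close to $\mathrm{Vor}(Z)$ for at most $2^kn^{k/2}$ of the $\binom nk$ sets $Z$. □

### 5.2 Small Clusters without Separation

We next construct stable instances whose clusters are small and have no substantial separation. The idea is to give each cluster backup centers, so that deleting its own center leaves it intact.

**Proposition 14.** *Let $\alpha\le1/10$, $J=\lfloor1/(10\alpha)\rfloor$ and $\epsilon=2^{2-J}$. There are arbitrarily large $k$-median instances with $F=S$ that satisfy the Voronoi $(0,1+\alpha,\epsilon)$-property, in which all target clusters have size $o(n)$ and at least half of the points are pairwise equidistant.*

*Proof.* Let $q=2^J$ and let $r$ be a large even integer. There are $J$ *levels*, each with $q$ *classes*. Class $i$ of level $j$ consists of
$$k_{j,i}=r^{\,2^{(j-1)q+i}}$$
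*blocks* of equal size, with $M2^{-j}/q$ points in total, where $M=rq2^Jk_{J,q}$. Order the classes lexicographically. Each $k_{j,i}$ is divisible by the product of all earlier ones, and the sum of the earlier ones is $O(k_{j,i}/r)$.

Let $P_j$ be the union of the blocks of level $j$. Each block has one additional point, its *hub*. The target clusters are the blocks together with their hubs. Thus $k=\sum k_{j,i}=O(M/r)$ and $M/2\le n\le M$.

For $j<J$, label each hub of level $j+1$ by a $q$-tuple of blocks of level $j$, one from each class. By divisibility, we can make all tuples occur equally often within each class of level $j+1$. The hub is a *backup* for the blocks in its label.

Give the points of $P_j$ height $\eta=2^j$, and the hubs of level $j$ height $\eta=2^{j-1}$. For $u\ne v$, put $d(u,v)=\kappa\max\{\eta(u),\eta(v)\}$, where

- $\kappa=4$ for a point of a block and the hub of that block;
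- $\kappa=5$ for a point of a block and a backup of that block;
- $\kappa=6$ otherwise.

This is a metric. Suppose $\eta(u)\ge\eta(v)$, so that $d(u,v)\le6\eta(u)$, and let $v'$ be a third point. Either $d(u,v')\ge6\eta(u)$, or $\eta(v')\ge\eta(u)/2$. In the latter case, $d(u,v')+d(v',v)\ge4\eta(u)+2\eta(u)$. The $M/2$ points of $P_1$ are pairwise at distance $12$.

The hubs form a solution of cost $4JM$. Let $Y$ be any $(1+\alpha)$-approximation, so its cost is at most $4JM+0.4M$. Let $\mu_j$ be the fraction of points of $P_j$ whose hub is missing from $Y$. The cost of $Y$ is at least $4JM+\mu_jM-O(k)$. Hence $\mu_j\le1/2$ for all $j$.

Call a block of level $j<J$ *exposed* if $Y$ contains none of its backups. Let $\delta_i$ be the fraction of exposed blocks in class $i$ of this level. The hub of a uniformly random point of $P_{j+1}$ has a uniformly random label. It is missing from $Y$ if the label contains an exposed block. Therefore
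$$\prod_{i=1}^q(1-\delta_i)\ge1-\mu_{j+1}\ge\frac12 ,$$
so $\sum_i\delta_i\le1$. The exposed blocks thus contain at most a $1/q$ fraction of $P_j$.

Discard level $J$, the exposed blocks, the hubs, and the points of $Y$. All remaining points of a block have the same favorite in $Y$: its hub if present, and otherwise its first present backup. Blocks of the same class have different favorites. Also discard every block that shares its favorite with a block of an earlier class. This removes an $O(1/r)$ fraction of each class.

On what remains, $\mathrm{Vor}(Y)$ agrees with the target. The discarded fraction is at most $2^{1-J}+2^{-J}+O(1/r)<\epsilon$. □

These instances show why Theorem 7 keeps $F$ fixed.

**Theorem 15.** *Modify Definition 1 for $k$-median so that the candidates are exactly the inliers. Let $\alpha$ and $\epsilon$ be as in Proposition 14, and let $\nu>0$. Then there are instances whose $(1/25,k)$-clustering complexity is $2^{n^{\Omega(1)}}$.*

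*Proof.* Pair up the blocks within each class of level 1. The union of a pair has a second bisection, each side of which takes half of each block. A choice $\omega$ of one bisection for every pair defines an instance $\mathcal I_\omega$ of Proposition 14, always on the same sets $P_j$.

The distances from a hub to these sets depend on at most $q$ coordinates of $\omega$. Let $S$ consist of all $P_j$ and all of the at most $2^q$ versions of each hub. Define distances by the same rule, which again gives a metric. Deleting the $O(k)=o(n)$ versions that conflict with $\omega$ leaves $\mathcal I_\omega$. So the target of every $\mathcal I_\omega$, extended arbitrarily to $S$, is consistent.

Fix a clustering $\mathcal C$. On the union of a pair, the two bisections are at distance $1/2$. So at least one of them is at distance at least $1/4$ from $\mathcal C$ there. Choose $\omega$ uniformly at random. With probability $1-e^{-\Omega(r)}$, it selects such a bisection for at least a third of the pairs in every class. In that event, $\mathcal C$ has error at least $|P_1|/(12n)\ge1/24$.

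A list therefore needs $e^{\Omega(r)}$ members. Since $n$ is polynomial in $r$, the theorem follows. □

## 6 Discussion and Open Questions

We have shown that whenever all $(1+\alpha)$-approximate sets of centers would cluster the data well, comparable accuracy can be reached in polynomial time without finding such a set. This holds for any number and sizes of clusters, and a polynomial list extends it to adversarial outliers. Geometric separation, on which the analyses in [3, 4] rest, is not needed.

**Open Questions:** We do not know the best dependence on $\alpha$. For $k$-median our error is $O(\epsilon/\alpha^2)$, compared with $O(\epsilon/\alpha)$ under the stronger property of [3]. For constant $\nu$, the exponent of the list length lies between $\Omega(1/\alpha)$ and $O(1/\alpha^2)$.

When only inliers may serve as centers, Theorem 15 shows that polynomial lists must lose a factor exponential in $1/\alpha$. It remains open whether error $f(\alpha)(\nu+\epsilon)$ is attainable there for some function $f$.

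Finally, one could assume stability only for near-optimal solutions that are also locally optimal. Our proof places spare centers at arbitrary candidates, so it does not apply under this still weaker assumption.
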